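# Exact Observers of Finite Order for Detectable P-Time Event Graphs with Rational Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-time event graphs (P-TEGs) model synchronization and time-window constraints. When only some transitions are measured, the set of firing times that agree with the measurements depends on the whole record. We show that this set can be propagated exactly, round by round, by a piecewise affine recursion on a fixed number of real variables. The hypotheses are that the windows have rational bounds and that the net is detectable, as is every strongly connected net with a sensor. Disturbances may act on any subset of the transitions, and the measurements are arbitrary real numbers. The number of variables must be exponential in the worst case, and neither hypothesis can be dropped.

We then classify the libraries of closed, rational difference constraints that contain all time windows. All detectable networks built from a library have such an observer if and only if its constraints are all max-closed, as in P-TEGs, or all min-closed. The same condition determines whether round-by-round output feedback synthesis is decidable, for window specifications that keep the events of each round within a bounded distance.

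## 1. Introduction

P-time event graphs describe repetitive processes in which tasks wait for one another and must be completed within time windows (Khansa et al., 1996). In practice few of their events are measured, and the others must be estimated while the process runs.

Tirpák, Zorzenon and Raisch (2026) gave a Luenberger observer for this task. They assume that every internal transition can be delayed by its own unobservable input, and they leave the general case open. Their estimate is evaluated from all past measurements, so its cost grows with time. Their assumption also makes the set of possible trajectories a system of difference inequalities. Without it, the observer faces alternatives: a synchronization took place at a known time, so one of its hidden predecessors was late, but it is not known which. Every measurement can add an alternative of this kind, with a new real number attached to it.

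In this paper, we ask whether everything that the measurements reveal about the current state can be kept in a fixed number of real variables, as in the Kalman filter. We prove the following.

1. **Existence (Theorem 8).** Every detectable P-TEG with rational bounds has an exact observer of finite order, wherever its disturbances act. Detectability means that the measurements locate each firing up to a bounded number of firings and a bounded time. The marking need not be bounded.
2. **Sharpness (Theorem 12).** The order must be exponential in the worst case. Without detectability, or with a single irrational bound, there may be no optimal observer of finite order. The lower bounds hold for all observers with piecewise continuous updates.
3. **Classification (Theorem 13).** Among networks built from closed, rational difference constraints, the existence theorem extends to the min-plus duals of P-TEGs and to no larger library of constraints. For example, it fails once a hidden choice between two durations is allowed.
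4. **Control (Theorem 15).** Consider round-by-round output feedback with real-valued inputs, and window specifications that bound the spread of each round. Synthesis is decidable on one side of the same boundary and undecidable on the other. On the decidable side, a static feedback of the observer state suffices.

The main step is to show that the alternatives are expressed by inequalities whose coefficient vectors take boundedly many values at each round. Two inequalities of the same type with the same coefficients are comparable, so only the stronger one has to be remembered.

### 1.1 Related work

The Luenberger observer for timed event graphs (TEGs) is due to Hardouin et al. (2010). Di Loreto et al. (2010) constructed dynamic observers for the class of the state modulo a congruence. Their algorithm terminates under finiteness and integrality conditions related to those of Katz (2007).

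Exact sets of possible states have been computed with unions of difference-bound matrices (Adzkiya et al., 2015; Cândido et al., 2018) and with max-plus polyhedra (Espindola-Winck et al., 2022). Allamigeon et al. (2014) developed Fourier–Motzkin elimination for such polyhedra. To our knowledge, these works give no bound on the size of the representation that is independent of the number of measurements. Bonhomme (2015) estimates the marking of P-time Petri nets with finitely many reachable markings. For general timed automata, online state estimation is treated by Tripakis (2002), and control under partial observation is undecidable (Bouyer et al., 2003). In stochastic filtering, the analogous question of finite dimension often has a negative answer (Hazewinkel et al., 1983).

Several of our tools are borrowed. The lowering procedure in Section 4.2 is the usual propagation for max-atoms (Bezem et al., 2008). Max-closed constraints are known to form a maximal tractable class in constraint satisfaction (Jeavons and Cooper, 1995; see Bodirsky et al., 2018, for discrete time), and this suggested the form of Theorem 13. Section 7 uses games on information sets (Reif, 1984) and the regions of Alur and Dill (1994), viewed as orbits as in Clemente et al. (2022).

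**Notation.** We write $[n]=\{1,\dots,n\}$, $\varepsilon=-\infty$ and $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$. The symbols $\oplus$ and $\wedge$ denote entrywise maximum and minimum. Matrix products and the Kleene star $M^*$ are max-plus (Baccelli et al., 1992). For vectors, $c\otimes\xi=\max_j(c_j+\xi_j)$.

## 2. Algebraic preliminaries

### 2.1 Primitives and max-atoms

A *window* is an inequality $x_i\le x_j+c$. A *primitive* is a subset of $\mathbb R^q$ defined by a finite combination of windows with "and" and "or". **All constants are rational unless stated otherwise.** Primitives are closed sets, and they are invariant under adding the same number to all coordinates.

A primitive is *max-closed* if it is closed under $\oplus$, and *min-closed* if it is closed under $\wedge$. A *max-atom* is a primitive of the form
$$x_i\le\max_{j\in J}(c_j+x_j),\qquad J\neq\emptyset .$$
Max-atoms are max-closed. The following converse is of a known kind (see Bodirsky and Mamino, 2018). We include a short, effective proof.

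**Proposition 1.** *A max-closed primitive is a finite conjunction of max-atoms. A primitive that is both max-closed and min-closed is a finite conjunction of windows.*

**Proof.** The empty set is defined by a window, so let the primitive $R$ be nonempty. Write it as a finite union of nonempty sets $Z_s=\{z\mid z\ge M_sz\}$.

If $R$ is max-closed, then $x\in R$ if and only if, for every $i$, some $z\in R$ satisfies $z\le x$ and $z_i=x_i$. The greatest element of $Z_s$ below $x$ has $i$-th entry $\min_j(x_j-(M_s^*)_{ji})$. Hence $x\in R$ if and only if, for every $i$, there is an $s$ such that $x_i\le x_j-(M_s^*)_{ji}$ for all $j$ with $(M_s^*)_{ji}\neq\varepsilon$. Distributing "or" over "and" gives max-atoms.

Suppose that $R$ is also min-closed, and let $x$ satisfy $x_i-x_j\le\sup_{z\in R}(z_i-z_j)$ for all $i,j$. Each finite supremum is rational and attained. After a translation, we find $z^{ij}\in R$ with $z^{ij}_i=x_i$ and $z^{ij}_j\le x_j$. Then $x=\bigoplus_i\bigwedge_jz^{ij}\in R$. ∎

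### 2.2 Piecewise affine maps

A set is *semilinear* if it is a finite Boolean combination of linear inequalities with rational coefficients. A map is *piecewise affine* if its graph is semilinear. We use two standard facts.

- **(Q1)** A set defined by a first-order formula over $(\mathbb R,+,<)$ with rational constants is semilinear, and a description of it can be computed (Ferrante and Rackoff, 1975).
- **(Q2)** Given a semilinear $Z\subseteq\mathbb R^p\times\mathbb R^q$, one can compute a piecewise affine map $F$, defined on the projection of $Z$ to $\mathbb R^p$, whose graph lies in $Z$. This is definable choice (van den Dries, 1998, Chapter 6), made effective by (Q1).

A map is *piecewise continuous* if its domain is a countable union of relatively closed sets on each of which it is continuous. This class is closed under composition and contains all piecewise affine maps.

## 3. P-time event graphs

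### 3.1 Definition and dynamics

A P-TEG is a Petri net in which each place has one upstream transition, one downstream transition, and an interval $[\tau^-,\tau^+]$, with $0\le\tau^-\le\tau^+\le+\infty$, bounding the sojourn time of its tokens. It is a TEG if $\tau^+=+\infty$ for all places.

We adopt conventions A1–A3 of Tirpák et al. (2026). Each place holds at most one initial token, present from time $0$. Each input or output is attached to one internal transition through an empty place with interval $[0,+\infty)$. We also assume that every circuit contains a token. We do **not** adopt their assumption A4. An internal transition is called *disturbed* if an unobservable input feeds it, and any subset of the internal transitions may be disturbed.

Let $x_i(k)$ be the time of the $k$-th firing of internal transition $i$, and let $u(k)$ collect the times of the observable inputs. These daters are nondecreasing, with $x(0)=0$ and $u(0)=0$. After the unobservable inputs are eliminated, the dynamics for $k\geq1$ read
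$$
\begin{aligned}
x_i(k)&=\big(A_0x(k)\oplus A_1x(k-1)\oplus B_0u(k)\big)_i&&\text{if $i$ is undisturbed,}\\
x_i(k)&\ge\big(A_0x(k)\oplus A_1x(k-1)\oplus B_0u(k)\big)_i&&\text{if $i$ is disturbed,}\\
x_i(k)&\le x_j(k-\mu)+\tau^+&&\text{for each place from $j$ to $i$ with $\mu$ tokens.}
\end{aligned}\tag{1}
$$
Here $A_\mu$ contains the lower bounds of the places with $\mu$ tokens, and $B_0$ records which transitions the observable inputs feed. The *measured* transitions are the observable inputs and the internal transitions that feed an output.

**Example 2.** Consider the TEG in which $x_1$ and $x_2$ are disturbed, each with a one-token self-loop of interval $[0,+\infty)$, and
$$x_3(k)=\max\{x_1(k),x_2(k)\},\quad x_4(k)=\max\{x_2(k),\,x_4(k-1)+2\},\quad x_5(k)\ge x_4(k).$$
The measured transitions are $x_3$ and $x_5$. Suppose that both first fire after time $2$. The least possible value of $x_1(1)$ is $x_3(1)$ if $x_5(1)<x_3(1)$, and $0$ otherwise. The best estimate is thus discontinuous in the measurements, and no max-plus linear observer produces it.

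### 3.2 Timing networks

For the classification we need a model that is not tied to one kind of synchronization.

**Definition 3.** A *library* is a set of primitives that contains all windows. A *network* over a library consists of $n$ events, an initial vector $x(0)\in\mathbb Q^n$, a set $O\subseteq[n]$ of measured events, and a relation $T\subseteq\mathbb R^n\times\mathbb R^n$. The relation is a finite conjunction of primitives from the library, applied to tuples of coordinates, and it includes the windows $x(k-1)\le x(k)$.

A *trajectory* of length $k$ is a sequence $x(0),\dots,x(k)$ with $(x(l-1),x(l))\in T$ for all $l\in[k]$. We call $x(l)$ its $l$-th *round*. Its *history* is $y(1),\dots,y(k)$, where $y(l)=x_O(l)$.

By (1), a P-TEG is a network of max-atoms, whose events are its internal transitions and observable inputs. Under assumption A4, only windows occur. Conversely, P-TEGs realize all networks of max-atoms.

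**Proposition 4.** *A network of max-atoms with real constants and $x(0)=0$ is realized by a P-TEG with one transition per event and two further transitions per atom. The daters of the further transitions are max-plus linear functions of those of the events.*

**Proof.** Make each event a disturbed transition with a one-token self-loop of interval $[0,+\infty)$, and attach an output if the event is measured. For an atom $x_a\le\max_b(c_b+x_b)$, choose an integer $L\ge\max_b|c_b|$. Add undisturbed transitions $p$ and $q$, and the following places:

- from each $b$ to $p$, with interval $[L+c_b,+\infty)$;
- from $a$ to $q$, with interval $[L,+\infty)$;
- from $p$ to $q$, with interval $[0,0]$;
- a one-token self-loop at $q$, with interval $[0,+\infty)$.

A place leaving $a$ or $b$ holds a token exactly when that variable refers to the previous round. Then $p(k)=L+\max_b(c_b+x_b)$, which is nonnegative and nondecreasing in $k$. The conditions at $q$ amount to $q(k)=p(k)\ge L+x_a$, and this is the atom. ∎

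### 3.3 Detectability

**Definition 5.** A network is *detectable*, with constants $m\ge1$ and $D\ge0$, if any two trajectories $x,x'$ of the same length $k$ and with the same history satisfy
$$x_i(p)\le x'_i(p+m)+D\qquad\text{for all } i\in[n],\ 0\le p\le k-m .$$
It has *bounded error* if there is a $D$ such that any two such trajectories satisfy $|x_i(p)-x_i'(p)|\le D$ for all $i$ and $p$.

**Proposition 6.** *A network with bounded error is detectable. A P-TEG is detectable, with $m=2n$ and $D=0$, if each internal transition lies in a strongly connected component that contains a measured transition.*

**Proof.** The first claim follows from $x_i'(p)\le x_i'(p+1)$. For the second, let $j$ be a measured transition in the component of $i$. There are paths from $i$ to $j$ and back, each with at most $n$ tokens. Hence $x_i(p)\le x_j(p+n)=x_j'(p+n)\le x_i'(p+2n)$. ∎

The second case allows arbitrarily long disturbances, so the error measured in time may be unbounded. Both cases allow unbounded markings.

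## 4. Observer design

### 4.1 Problem description

A history is *feasible* if some trajectory produces it. Its *information set* $X_k\subseteq\mathbb R^n$ is the set of final rounds $x(k)$ of these trajectories. We have $X_0=\{x(0)\}$ and $X_k=\operatorname{Post}(X_{k-1},y(k))$, where
$$\operatorname{Post}(X,y)=\{\xi'\mid \xi'_O=y\text{ and }(\xi,\xi')\in T\text{ for some }\xi\in X\}.\tag{2}$$
The best guaranteed lower and upper estimates of $x(k)$ are $\underline x(k)=\inf X_k$ and $\overline x(k)=\sup X_k$, taken entrywise.

**Definition 7.** An *observer of order $d$* is a recursion
$$z(k)=F_k\big(z(k-1),y(k)\big)\in\mathbb R^d,$$
with a fixed $z(0)$ and piecewise continuous maps $F_k$, that is defined along all feasible histories. It is *optimal* if $k$ and $z(k)$ determine $\underline x(k)$ and $\overline x(k)$. It is *exact* if they determine $X_k$.

Exact observers are optimal. Some regularity of $F_k$ has to be required, since otherwise one real number could encode the entire history.

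**Theorem 8.** *Consider a detectable network whose primitives are all max-closed or all min-closed, for instance a detectable P-TEG with rational bounds. It has an exact observer of finite order, with a time-invariant, piecewise affine update. The observer can be computed from the network and the constants $m,D$.*

*More precisely, scale time so that the constants of the max-atoms, or of their duals, are integers of absolute value at most $W$, where $W\ge1$ and $D$ are integers. Then the order is at most $4(n+1)\nu$, where*
$$\nu=(n+1)\Big(1+(n^2m+n+1)^2(4nmW+4D+3)\Big)^n .\tag{3}$$

Section 4.2 bounds the number of inequalities needed to describe $X_k$, and Section 4.3 turns this bound into an observer.

### 4.2 Bounding the number of inequalities

Call $a=(i,p)\in[n]\times\{0,\dots,k\}$ a *node*, with event $i$ and round $p$. Consider a finite system of max-atoms in variables $x_a$. Assume that its constants are integers of absolute value at most $W$, and that each atom involves nodes from at most two consecutive rounds.

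Fix bounds $\ell_a\in\mathbb R\cup\{-\infty\}$ and $h_a\in\mathbb R\cup\{+\infty\}$. A *solution* is a real vector $x$ that satisfies the atoms and $\ell\le x\le h$. Let $X$ be the set of rounds $x(k)$ of solutions. We assume the following.

- **(H1)** If two nodes have the same event and rounds at distance at least $m$, they can be named $a,a'$ so that $h_a\le\ell_{a'}+D$.
- **(H2)** If a vector $g\le h$ with entries in $\mathbb R\cup\{+\infty\}$ satisfies the atoms and is finite in round $k$, then it is finite.

**Proposition 9.** *If $X\ne\emptyset$, then $X$ is the set of $\xi\in\mathbb R^n$ that satisfy at most $\nu$ inequalities of the forms*
$$\alpha\le c\otimes\xi\qquad\text{or}\qquad\xi_i\le(c\otimes\xi)\oplus\beta,\tag{4}$$
*with $c\in(\mathbb Z\cup\{\varepsilon\})^n$, $\alpha\in\mathbb R$ and $\beta\in\mathbb R_{\max}$.*

**Proof.** Put $L=nm$ and $\rho=LW+D$. Let $\Theta$ consist of $0$ and of the finite numbers $\ell_a$ with $a$ in a round $p\ge k-L$. Let $\Lambda$ be the set of integers within distance $2\rho+1$ of a difference of two elements of $\Theta$. Then
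$$|\Lambda|\le(n^2m+n+1)^2(4\rho+3).$$

Fix $c\in(\Lambda\cup\{\varepsilon\})^n$ and one of the $n+1$ types of inequality in (4). If some inequality with this $c$ and this type is valid on $X$, then there is a strongest one. It has
$$\alpha=\inf_{\xi\in X}c\otimes\xi,\qquad\text{respectively}\qquad\beta=\sup\{\xi_i\mid\xi\in X,\ \xi_i>c\otimes\xi\}.$$
There are at most $\nu$ of these strongest inequalities. It therefore suffices to show that every $\xi\notin X$ violates some valid inequality (4) with $c\in(\Lambda\cup\{\varepsilon\})^n$.

This is immediate if $\xi_i<\ell_{(i,k)}$ or $\xi_i>h_{(i,k)}$ for some $i$. So assume that $\xi$ respects the bounds of round $k$.

*Step 1: lowering.* For $a=(i,k)$, set $g_a=\varphi_a=\xi_i$. For all other nodes, set $g_a=h_a$ and $\varphi_a=\ell_a$. Thus $\ell\le\varphi\le g\le h$.

As long as $g\ge\varphi$ and $g$ violates some atom $x_a\le\max_b(c_b+x_b)$, replace $g_a$ by $\max_b(c_b+g_b)$. We say that $a$ is *lowered* by this atom.

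The procedure terminates. Indeed, take a solution $x^0$ and $\lambda\ge0$ with $x^0(k)-\lambda\le\xi$. The inequality $g\ge x^0-\lambda$ holds initially and is preserved. Moreover, the finite entries of $g$ stay in finitely many cosets of $\mathbb Z$. So each node is lowered finitely often.

If the procedure ended with $g\ge\varphi$, then $g$ would satisfy all atoms and $g(k)=\xi$. By (H2), $g$ would be a solution, contradicting $\xi\notin X$. Hence it ends at a node $r$ with
$$g_r<v:=\varphi_r,\qquad\text{and}\qquad g_a\ge\varphi_a\ge\ell_a\ \text{ for all }a\ne r .$$
The number $v$ is finite, and $\ell_r\le v\le h_r$. From now on, $g$ denotes the final vector.

*Step 2: a graph with negative circuits.* For each lowered node $a$, take the atom that lowered it last. For each term $c_b+x_b$ of that atom, draw an arc $a\to b$ of weight $c_b$. Since entries only decrease, every arc satisfies
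$$g_a\ge c_b+g_b .\tag{5}$$

On a circuit, all nodes have been lowered and so have finite values. Let $b$ be the node of the circuit that was lowered most recently, and let $a$ be its predecessor on the circuit. The last lowering of $a$ used a value of $g_b$ larger than the final one, so (5) is strict on this arc. Summing (5) shows that every circuit has negative weight.

Consider a simple path from $r$ to $b$ of weight $\omega$. Call $v-\omega$ the *level* of $b$ on this path. By (5),
$$\omega+g_b\le g_r<v .\tag{6}$$
In particular, the level of $b$ is at least $\ell_b$. For $b=r$ this follows instead from $v\ge\ell_r$.

Call the path *admissible* if the level of each of its nodes $a$ is at most $h_a$. On an admissible path, the level of every node $a$ lies in $[\ell_a,h_a]$.

*Step 3: a separating inequality.* If $(j,k)$ was never lowered, let $c_j$ be the greatest weight of an admissible path from $r$ to $(j,k)$. If $(j,k)$ was lowered, or there is no such path, let $c_j=\varepsilon$. By (6), $c\otimes\xi<v$.

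Let $\beta$ be the greatest value of $\omega+h_b$ over the simple paths from $r$ whose last node $b$ has level $v-\omega>h_b$. Let $\beta=\varepsilon$ if there is no such path. Then $\beta<v$. We claim that every solution $x$ satisfies
$$x_r\le\big(c\otimes x(k)\big)\oplus\beta .\tag{7}$$

From any lowered node $a$, we can follow an arc with $x_a\le c_b+x_b$, because $x$ satisfies the atom chosen at $a$. Do so starting from $r$. No node is repeated, since circuits are negative. Stop at the first node $b$ that has level greater than $h_b$ or was never lowered. If $\omega$ is the weight of the path, then $x_r\le\omega+x_b$.

If the level of $b$ exceeds $h_b$, then $x_r\le\omega+h_b\le\beta$. Otherwise the path is admissible, and (6) gives $g_b<v-\omega\le h_b$. As $b$ was never lowered, it must be a node $(j,k)$, and so $x_r\le c_j+x_j(k)$. This proves (7).

We now distinguish two cases.

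- If $r=(i,k)$, then $v=\xi_i$. Thus (7) is a valid inequality of the second form in (4), and $\xi$ violates it.
- If $r$ is in an earlier round, then $x_r\ge\ell_r=v>\beta$ for all solutions. Thus $v\le c\otimes x(k)$ is valid, and $\xi$ violates it. We subtract $\lfloor v\rfloor$ from both sides, which replaces each finite $c_j$ by $c_j-\lfloor v\rfloor$.

*Step 4: the coefficients lie in $\Lambda$.* Take $L+1$ consecutive nodes of an admissible path, and suppose that the first or the last of them is in round $k$. We show that all their levels are within distance $\rho$ of $\Theta$.

These nodes are distinct, and they lie in rounds $p\ge k-L$. At least $m+1$ of them have the same event, so (H1) applies to two of them, $a$ and $a'$. Their levels $v_a$ and $v_{a'}$ satisfy
$$v_a-D\le h_a-D\le\ell_{a'}\le v_{a'} .$$
Hence $\ell_{a'}$ is finite and belongs to $\Theta$. The $L+1$ levels differ from one another by at most $LW$, so each is within $\rho$ of $\ell_{a'}$.

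Now let $c_j$ be finite, and take an admissible path of weight $c_j$ from $r$ to $(j,k)$. Its first level is $v$ and its last level is $v-c_j$.

Suppose that $r$ is in round $k$. If the path has fewer than $L$ arcs, then $|c_j|\le\rho$. Otherwise, the observation above applies to its first and its last $L+1$ nodes, so both $v$ and $v-c_j$ are within $\rho$ of $\Theta$. In both cases $c_j\in\Lambda$.

Suppose that $r$ is in an earlier round. If the path has fewer than $L$ arcs, then $v=\ell_r\in\Theta$ and $|c_j|\le\rho$. Otherwise, the observation applies to its last $L+1$ nodes. In both cases $v-c_j$ is within $\rho$ of $\Theta$. Since $0\in\Theta$, it follows that $c_j-\lfloor v\rfloor\in\Lambda$. ∎

### 4.3 Constructing the observer

**Proof of Theorem 8.** Assume first that the primitives are max-closed, and write them as max-atoms by Proposition 1. Fix a feasible history of length $k$. Let $\ell_a$ and $h_a$ be the infimum and the supremum of $x_a$ over the trajectories with this history.

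The two bounds coincide at the measured nodes and in round $0$. Hence the solutions in the sense of Section 4.2 are exactly the trajectories with this history. Detectability and the monotonicity of daters give
$$h_{(i,p)}\le\ell_{(i,q)}+D\qquad\text{for }q\ge p+m,$$
which is (H1). The atoms $x(l-1)\le x(l)$ give (H2). By Proposition 9, $X_k$ is described by at most $\nu$ inequalities (4).

If the primitives are min-closed, apply the same argument to $-x$, with bounds $-h$ and $-\ell$. Condition (H1) is preserved by this change of sign. Condition (H2) holds because $\ell$ is finite. In this case the inequalities describe $-X_k$.

Each inequality (4) is a two-sided max-plus affine inequality with $2(n+1)$ coefficients in $\mathbb R_{\max}$. Encode each coefficient by a value and a flag for $\varepsilon$. A list of $\nu$ inequalities then becomes a vector $z\in\mathbb R^{4(n+1)\nu}$. Write $X(z)$ for the set that it describes, with the sign changed in the min-closed case.

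The relation $\xi\in X(z)$ is semilinear. By (2) and (Q1), so is
$$\{(z,y,z')\mid X(z')=\operatorname{Post}(X(z),y)\}.$$
Let $z'=F(z,y)$ be a piecewise affine selection given by (Q2), and choose $z(0)$ with $X(z(0))=\{x(0)\}$. Suppose that $X(z(k-1))=X_{k-1}$ along a feasible history. Since $X_k$ has a description of the required size, $F$ is defined at $(z(k-1),y(k))$, and $X(z(k))=X_k$. The theorem follows by induction. ∎

By (Q1), the finite entries of $\underline x(k)$ and $\overline x(k)$ are also piecewise affine functions of $z(k)$. Each round therefore costs a number of arithmetic operations that does not depend on $k$.

### 4.4 Online estimation

At time $t$, let $k(t)$ be the number of rounds completed by all measured events. The relation $T$ links only consecutive rounds. Hence the measurements up to round $k(t)$ constrain $x(k(t)),x(k(t)+1),\dots$ only through $X_{k(t)}$.

All the available information about these firing times is thus contained in $z(k(t))$, the measured firings of the unfinished rounds, and $t$ itself. This includes the information that an event has not yet occurred. It remains true if the trajectory is assumed to continue forever, as in Tirpák et al. (2026), although we do not address the cost of evaluating the estimate under that assumption. The total memory is bounded whenever no measured event can run arbitrarily many firings ahead of another.

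**Remark 10.** Bounded sensor delays are windows, so they are covered by Theorem 8. Firing times from a fixed number of earlier rounds can be estimated by adding delayed copies of the events. Proposition 9 does not require the same atoms in every round. It therefore also applies to detectable P-TEGs that switch among finitely many rational modes according to a known schedule.

## 5. Lower bounds on the order

### 5.1 A criterion

**Proposition 11.** *Let $\Omega\subseteq\mathbb R^d$ be open and nonempty. Let $a\mapsto y^a$ be a continuous family of feasible histories of a fixed length $K$, indexed by $\Omega$. Suppose that for each $l\in[d]$ there is a finite continuation, independent of $a$, which keeps every $y^a$ feasible and after which the estimates $\underline x,\overline x$ determine $a_l$. Then every optimal observer has order at least $d$.*

**Proof.** The vector $z(K)$ determines the estimates after every continuation, so the map $a\mapsto z(K)$ is injective. It is also piecewise continuous. By Baire's theorem it is continuous on some open ball of $\mathbb R^d$. By invariance of domain, its values lie in a space of dimension at least $d$. ∎

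Most of our examples are *clocked*. This means that there is an event $t$ with $t(k)=kP$, and that windows confine each *offset* $x_i(k)-t(k)$ to a fixed bounded interval. If $P$ is at least the length of that interval, the daters are automatically nondecreasing. A clocked network has bounded error.

We describe clocked networks by constraints on their offsets. Symbols without an argument refer to the current round, and the initial offsets are $0$ unless stated otherwise. Constant offsets and copies of the previous round are available through windows.

### 5.2 Three nets

**Theorem 12.** *The following statements hold, even for observers that are only required to determine $\underline x$.*

*(a) For every $p$, there is a P-TEG with $O(p)$ transitions, integer bounds of size $O(1)$, and bounded error, all of whose optimal observers have order at least $2^p$.*

*(b) The TEG of Example 2, which has integer bounds, has no optimal observer of finite order.*

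*(c) There is a P-TEG with bounded error and a single irrational bound that has no optimal observer of finite order.*

**Proof of (a).** Take a clocked network with offsets in $[0,\delta]$. Its hidden events are $x_0,\dots,x_p$ and $s_1,\dots,s_p$. Its measured events are $r$ and $q_j,e_j$ for $j\in[p]$. The offsets of $x_0,\dots,x_p$ are nondecreasing in $k$, and
$$s_j\le x_j\le e_j,\qquad s_j\le q_j\quad(j\in[p]),\qquad r\le\max\{x_0,s_1,\dots,s_p\}.\tag{8}$$

Let $\Omega$ consist of the vectors $(a_S)_{S\subseteq[p]}$ with entries in $(0,\delta)$ such that $a_S<a_{S'}$ whenever $S\subsetneq S'$. The history has one round for each $S$. In that round, $r=a_S$, every $e_j$ equals $\delta$, and $q_j$ equals $\delta$ for $j\in S$ and $0$ otherwise. The continuation for $S$ is one round with $r=0$ and $q=0$, in which $e_j$ equals $0$ for $j\in S$ and $\delta$ otherwise.

This continuation forces $x_j=0$ in all rounds for $j\in S$. The round of $S$ then forces $x_0\ge a_S$. Conversely, from round $1$ on, take $x_0=a_S$, take $x_j=0$ for $j\in S$ and $x_j=\delta$ for $j\in[p]\setminus S$, and let $s_j=\min\{x_j,q_j\}$. In the round of $S'$, the last constraint in (8) is met by $x_0$ if $S'\subseteq S$, and by some $s_j$ otherwise.

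The lower estimate of the offset of $x_0$ is therefore $a_S$. Apply Proposition 11, and realize the network by Proposition 4 with $\delta=P=1$.

**Proof of (b).** Fix $d$, and let $a_l\in(2d+2l-1,\,2d+2l)$ for $l\in[d]$. The history has $2d$ rounds, with
$$x_3(2l-1)=x_3(2l)=a_l,\qquad x_5\equiv6d.$$
The continuation for $l$ has $l$ rounds with $x_3=4d$ and $x_5=6d$. It ends at $k=2d+l$.

Since $6d\ge x_4(k)\ge x_2(2l-1)+2(k-2l+1)$, we get $x_2(2l-1)\le2d+2l-2<a_l$. Hence $x_1(k)\ge x_1(2l-1)=a_l$.

Conversely, let $x_1(j)=\min\{x_3(j),a_l\}$. Let $x_2(j)=0$ for $j\le2l$, and $x_2(j)=x_3(j)$ for $j>2l$. We must check that
$$x_4(k)=\max\Big\{2k,\ \max_{1\le j\le k}\big(x_2(j)+2(k-j)\big)\Big\}\le6d .$$
The term $2k$ and the terms with $j\le2l$ are at most $2k\le6d$. For $j\in\{2l'-1,2l'\}$ with $l<l'\le d$, the term is less than $6d+2(l-l'+1)\le6d$. For $j>2d$, it is at most $4d+2(l-1)\le6d$.

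Thus $\underline x_1(k)=a_l$. By Proposition 11 the order is at least $d$, and $d$ is arbitrary.

**Proof of (c).** Let $\alpha=\sqrt2-1$. Take a clocked network with offsets in $[0,5]$, hidden events $x_1,x_2$, measured events $r,q,e$, and constraints
$$
\begin{gathered}
x_1(k-1)\le x_1(k),\qquad r\le\max\{x_1,x_2\},\qquad x_2\le e,\\
x_2(k-1)\le x_2(k)+1,\qquad x_2(k-1)\le\max\{x_2(k)-\alpha,\ q(k)\}.
\end{gathered}
$$

Define the measurements $q$ and an auxiliary sequence $\theta$, with $\theta(0)=0$, as follows. If $\theta(k-1)<1$, put $q(k)=0$ and $\theta(k)=\theta(k-1)+\alpha$. Otherwise put $q(k)=5$ and $\theta(k)=\theta(k-1)-1$. Then $0\le\theta(k)<2$, and $\theta$ runs through the fractional parts of all positive multiples of $\alpha$.

For any $d\ge2$, we can therefore choose rounds $1\le k_1<\dots<k_d=K$ with $1>\theta(k_1)>\dots>\theta(k_d)>0$. Let $\eta$ be the smallest gap between these values, and let
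$$2+\eta/2>a_1>\dots>a_d>2 .$$
The history has $K$ rounds, with $e=5$ throughout, $r(k_l)=a_l$, and $r=0$ in the other rounds. The continuation for $l$ is one round with $r=0$, $q$ as above, and $e=e_l:=2+\theta(K+1)-\theta(k_l)$.

Put $\psi_l(k)=a_l+\theta(k)-\theta(k_l)$ for $k\ge k_l$, and $\psi_l(k)=0$ for $k<k_l$. The nonzero values of $\psi_l$ lie in $(1,5)$. If $x_2(k_l)\ge a_l$, the last two constraints give $x_2(k)\ge\psi_l(k)$ for all $k\ge k_l$, by induction. This is impossible, because $\psi_l(K+1)>e_l$. Hence $x_1(K+1)\ge x_1(k_l)\ge a_l$.

Conversely, $\psi_{l'}(K+1)<e_l$ for all $l'<l$. So $x_1=a_l$ and $x_2=\max\{0,\psi_1,\dots,\psi_{l-1}\}$, from round $1$ on, agree with the measurements. Propositions 11 and 4 complete the proof. ∎

The net in (b) shows what detectability contributes. Add one-token places from $x_3$ to $x_1$ and from $x_5$ to $x_2$, both with interval $[0,+\infty)$. By Proposition 6 and Theorem 8, the resulting net has an exact observer of finite order.

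Detectability is not necessary for every individual net. For example, nets satisfying A4 fall under case (i) of the next theorem.

## 6. Classification of libraries

**Theorem 13.** *Every library falls under exactly one of the following cases.*

*(i) All its primitives are both max-closed and min-closed. Then every network over it has an exact observer of order $O(n^2)$.*

*(ii) Case (i) fails, but its primitives are all max-closed or all min-closed. Then every detectable network over it has an exact observer of finite order. For every $p$, some network over it with bounded error and $O(p)$ events has no optimal observer of order less than $2^p$.*

*(iii) Some primitive is not max-closed, and some primitive is not min-closed. Then some network over it with bounded error has no optimal observer of finite order.*

By Propositions 1 and 4, the max-closed constraints are those that P-TEGs realize. Adding any other primitive to them leads to case (iii). Examples are the race $x=\min\{y,z\}$ and the hidden choice $x-y\in\{1,2\}$.

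Say that a library *defines* a relation between offsets if the relation is a projection of a conjunction of its primitives, applied to these offsets, to the constant $0$, and to auxiliary variables with bounded ranges. Primitives are translation invariant, so a defined relation can be imposed in a clocked network by adding hidden events.

**Proposition 14.** *If a library contains a primitive that is not min-closed, then for all sufficiently small rational $\delta>0$ it defines the relation $r\le\max\{s,t\}$ on $[0,\delta]^3$. Dually, a primitive that is not max-closed yields $\min\{s,t\}\le r$.*

*If the library contains both kinds, then for all sufficiently small rational $\delta>0$ it defines every relation on $[0,\delta]^q$ obtained with "and" and "or" from comparisons $a\le b$ between variables and rational constants in $[0,\delta]$.*

**Proof.** Let $R$ be a primitive that is not min-closed. There are points $a,b\in R$ with $\mu:=a\wedge b\notin R$. They can be chosen rational, because the set of such pairs is semilinear. Put
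$$Q=\{x\in R\mid\mu\le x\le a\oplus b\}.$$
Choose a minimal set $J$ of indices such that no point of $Q$ agrees with $\mu$ on $J$. Each single coordinate of $\mu$ is attained by $a$ or $b$, so $J$ contains two distinct indices $i,j$.

Let $Q'$ be the set of $(s,t)$ such that $s\ge x_i$ and $t\ge x_j$ for some $x\in Q$ that agrees with $\mu$ on $J\setminus\{i,j\}$. The set of these points $x$ is a finite union of compact sets given by conjunctions of windows and bounds. Each of these sets has a rational least point. Hence $Q'$ is a finite union of upper quadrants with rational corners.

By the minimality of $J$, the set $Q'$ meets both lines $s=\mu_i$ and $t=\mu_j$, but it does not contain $(\mu_i,\mu_j)$. It therefore has at least two minimal corners. Take two consecutive ones, $(s_1,t_1)$ and $(s_2,t_2)$, with $s_1<s_2$ and $t_1>t_2$. For $\delta\le\min\{s_2-s_1,\,t_1-t_2\}$ and $|\sigma|,|\tau|\le\delta$,
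$$(s_2+\sigma,\,t_1+\tau)\in Q'\iff\max\{\sigma,\tau\}\ge0 .$$
The left-hand side is expressed by $R$ and by windows relative to a reference $0$. Use the variable $r$ as this reference, and put $\sigma=s-r$ and $\tau=t-r$. This defines $r\le\max\{s,t\}$. The dual statement follows by changing signs.

Longer maxima and minima are obtained by chaining, with auxiliary variables in $[0,\delta]$. For the last claim, it suffices to define a disjunction of comparisons $a_l\le b_l$. It holds if and only if there are $p_l\in[0,\delta]$ with
$$a_l\le\max\{b_l,p_l\}\ \text{ for all }l,\qquad\min_lp_l\le0 .\qquad∎$$

**Proof of Theorem 13.** In case (i), $T$ is a conjunction of windows by Proposition 1. Eliminating a variable from difference inequalities and bounds again gives difference inequalities and bounds. So $X_k$ is described by $n(n+1)$ bounds on the quantities $\xi_i$ and $\xi_i-\xi_j$. The construction of Section 4.3 applies to this description.

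In case (ii), the first claim is Theorem 8. If the primitives are all max-closed, then one of them is not min-closed. By Proposition 14, the network (8) can be built over the library with $O(p)$ events, which gives the lower bound. If the primitives are all min-closed, replace each offset $x$ in (8), including the initial ones, by $\delta-x$, and use the upper estimate.

In case (iii), Proposition 14 lets us build the following clocked network with offsets in $[0,\delta]$. Two hidden events $x_1,x_2$ have nondecreasing offsets. The measured events $r,q,e$ satisfy
$$(r\le x_1\ \text{ or }\ q\le x_2),\qquad x_2\le e .$$
Fix $d$, and let $\delta>a_1>\dots>a_d>0$. In round $l\in[d]$, the history has $r=a_l$, $q=l\delta/d$ and $e=\delta$. The continuation for $l$ is one round with $r=q=0$ and $e=(l-1)\delta/d$.

This continuation forces $x_2<l\delta/d$ in round $l$, and hence $x_1\ge a_l$. The constant offsets $x_1=a_l$ and $x_2=(l-1)\delta/d$, from round $1$ on, agree with all measurements. By Proposition 11, every optimal observer has order at least $d$, and $d$ is arbitrary. ∎

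## 7. Output feedback

### 7.1 Problem description

Let a nonempty set $I\subseteq O$ of measured events be designated as inputs. A *controller* is an arbitrary map that assigns a value $u(k)\in\mathbb R^I$ to each history $y(1),\dots,y(k-1)$.

A *specification* $S$ is a finite conjunction of windows on $(x(k-1),x(k))$ that includes
$$|x_i(k)-x_j(k)|\le B\qquad\text{for all }i,j\in[n],$$
for some $B$. The constraints in $T$ describe what the plant can do, and those in $S$ must be enforced. Windows $y_j(k-1)\le u_i(k)$ can be included in $S$ to ensure that the measurements arrive before they are used.

A controller is *safe* if, for every $k$, every trajectory of length $k-1$ that follows it can be extended by a round with $x_I(k)=u(k)$, and every such extension satisfies $S$.

**Theorem 15.** *Fix a library. In cases (i) and (ii) of Theorem 13, it is decidable whether a given network over the library has a safe controller for a given specification. If it has one, then one can compute a safe controller*
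$$u(k)=H(z(k-1)),$$
*where $H$ is piecewise affine and $z$ is the state of an exact observer of finite order for the network with relation $T\cap S$. In case (iii), the existence of a safe controller is undecidable.*

### 7.2 The decidable cases

Scale time so that all constants are integers. Take an integer $B$ that is as in the specification and also bounds the differences between the entries of $x(0)$.

Call $u$ *allowed* at a set $X$ if every $\xi\in X$ has a $T$-successor with inputs $u$, and all such successors satisfy $S$. Inputs are measured, so a controller is safe exactly when it chooses an allowed input at every information set that it reaches.

As long as allowed inputs are used, the information sets are those of the network with relation $T\cap S$. That network has error at most $2B$, so Theorem 8 applies to it with $m=1$ and $D=2B$. Each of its information sets lies in a cube $[\theta_0,\theta_0+2B]^n$. It is described, up to sign, by at most $\nu$ inequalities (4), each with integer coefficients and at most one real constant.

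Reduce these constants modulo $1$ to numbers $\theta_1,\dots,\theta_\nu\in[\theta_0,\theta_0+1)$. Within the cube, the information set is then a Boolean combination of the tests
$$\xi_i-\xi_j\le c,\qquad\xi_i\le\theta_s+c,\qquad\xi_i\ge\theta_s+c,\qquad c\in\mathbb Z,\ |c|\le2B+1 .$$
Tests with larger $|c|$ are constant on the cube. Let $\mathcal F$ be the family of all nonempty subsets of such cubes that have a description of this kind. It is given by finitely many formulas with parameters $\theta_0,\dots,\theta_\nu$.

Let $G$ be the group of increasing bijections $\phi:\mathbb R\to\mathbb R$ with $\phi(t+1)=\phi(t)+1$, acting on all coordinates. It preserves $T$, $S$ and $\mathcal F$. By piecewise linear interpolation, any two parameter tuples with the same order pattern are related by an element of $G$. Hence $\mathcal F$ has finitely many orbits.

Put $\mathcal W_0=\mathcal F$. Let $\mathcal W_{j+1}$ consist of the sets $X\in\mathcal W_j$ that have an allowed input $u$ such that, for every $y$ with $y_I=u$, the set $\operatorname{Post}(X,y)$ is empty or belongs to $\mathcal W_j$. Each $\mathcal W_j$ is a union of orbits, so the sequence stabilizes at some $\mathcal W$. By (Q1), each $\mathcal W_j$ can be computed and stabilization can be detected.

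The information sets reached by a safe controller belong to $\mathcal F$. By induction on $j$, they all belong to every $\mathcal W_j$. So a safe controller can exist only if $\{x(0)\}\in\mathcal W$, and this condition is decidable.

Conversely, suppose that $\{x(0)\}\in\mathcal W$. For every $z$ with $X(z)\in\mathcal W$, there is an allowed input that keeps the next information set in $\mathcal W$. The set of such pairs $(z,u)$ is semilinear, and (Q2) gives the map $H$. ∎

### 7.3 The undecidable case

Let $\Sigma$ be a finite alphabet with distinguished symbols $\square$, $\sigma_0$ and $\sigma_h$, and let $f:\Sigma^2\to\Sigma$. Define rows by $w^1=\sigma_0$ and
$$w^{r+1}_j=f(w^r_{j-1},w^r_j)\quad(j\in[r+1]),\qquad w^r_0=w^r_{r+1}=\square .$$
It is undecidable whether $\sigma_h$ ever appears. Indeed, two successive rows can simulate one step of a Turing machine started on a blank tape: the first forms pairs of adjacent cells, and the second applies the local rule.

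We build a clocked network whose only measured events are two inputs with offsets in $[0,\delta]$. A controller is then simply a sequence of inputs. The first input is a *value*. The second encodes a symbol of $\Sigma$ and an optional end mark, by lying in one of finitely many open intervals with disjoint closures. End marks split the sequence into blocks.

The hidden events simulate a nondeterministic monitor. It raises an alarm in any of the following situations.

- The second input lies in none of the intervals, or it encodes $\sigma_h$.
- The first round does not carry $\sigma_0$, an end mark, and a value in $(0,\delta)$.
- A block with values $a_1,\dots,a_r$ is followed by a block with values $b_1,b_2,\dots$, and condition (A) or (B) below holds.

Here we put $a_0=0$ and $a_{r+1}=\delta$, both with symbol $\square$.

**(A)** $b_1\le a_0$ or $b_1\ge a_1$.

**(B)** For some $i\in[r+1]$ and some $j$, we have $a_{i-1}\le b_j\le a_i$, and one of the following holds:

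- the symbol of $b_j$ is not $f$ applied to the symbols of $a_{i-1}$ and $a_i$;
- $b_j$ is marked and $i\le r$, or $b_j$ is unmarked and $i=r+1$;
- $b_j$ is unmarked, $i\le r$, and either $b_{j+1}\le a_i$ or $b_{j+1}\ge a_{i+1}$.

The monitor guesses the situation and the positions involved. It needs finitely many control states and three stored values, and it uses only non-strict comparisons. We also allow it to move to an idle state at any time, so it never blocks.

Encode the control states by rational offsets in $[0,\delta]$, with $0$ for the initial state. Encode the alarm by an offset that equals $\delta$ when it is raised and $0$ otherwise. By Proposition 14, the library defines the transition relation of the monitor. The specification requires the alarm offset to be at most $0$, with $B$ so large that its other windows always hold. A safe controller is therefore a sequence of inputs in $[0,\delta]^2$ on which no alarm is possible.

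Suppose that no alarm is possible, and that the $r$-th block carries $w^r$ with values $0<a_1<\dots<a_r<\delta$. This is true for $r=1$. Since (A) fails, $a_0<b_1<a_1$. Since (B) fails with $i=j$, induction on $j$ shows that $a_{j-1}<b_j<a_j$ and that $b_j$ carries $w^{r+1}_j$. It also shows that the block ends exactly at $j=r+1$. Thus the sequence lists all the rows, and $\sigma_h$ never appears.

Conversely, if $\sigma_h$ never appears, list the rows with first value $\delta/2$ and with $b_j=(a_{j-1}+a_j)/2$. Then $a_{i-1}\le b_j\le a_i$ holds only for $i=j$, and no alarm is possible.

Hence a safe controller exists if and only if $\sigma_h$ never appears. This completes the proof of Theorem 15. ∎
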